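\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Irace}{I_{\mathrm{race}}}
\newcommand{\Inak}{I_{\mathrm{Nak}}}

\title{The Fastest Time to Consensus in a Blockchain:\\
\large A Lower Bound for Every Rule on the Block DAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly a blockchain can reach consensus when honest nodes face i.i.d.\ delays and each block is adversarial with probability $q$. For the Nakamoto rule, Dey, Gopalan, and Subramanian study this time through a race between two chains. We prove an explicit exponential lower bound on its worst-case tail for every $q$, every delay law, and every protocol that acts on the block DAG without knowing the order in which blocks were published. The adversary needs no control of the network. As $q\to0$ with the delay law fixed, no such protocol improves on the tail exponent of the race, to first order. For unbounded delays, a rule with three references per block attains that exponent against every adversary in the same limit. The Nakamoto rule itself need not: for geometric delays, it loses a factor of at least $\sqrt2$.
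\end{abstract}

\section{Introduction}

When blocks are created faster than they propagate, the longest-chain rule discards most honest work. Many protocols therefore let a block carry several references, or use the discarded blocks as votes. It is natural to ask how much such designs can shorten the time to consensus.

Dey, Gopalan, and Subramanian~\cite{DGS} study that time for the Nakamoto rule under i.i.d.\ delays. They define it as the last time at which an adversarial chain keeps up with the honest chain, and they find its tail decay in terms of the number of cycles of an associated queue. We keep their model of arrivals and delays, and optimize over the protocol.

\subsection{Blockchain Protocols}

Blocks are labeled in order of creation, and their references form a directed acyclic graph (DAG). A \emph{protocol} consists of two rules. The first tells an honest node which references and data to put in a new block, given the DAG that it sees. The second extracts an ordered list of blocks, the \emph{ledger}, from a DAG. In the Nakamoto protocol, a new block references the oldest block of maximal height, and the ledger is the path to that block. The \emph{time to consensus} is the time from which the first entry of the ledger exists and never changes.

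\begin{remark}
Like the construction functions of~\cite{DG}, our rules see a DAG but not the order in which its blocks were published. Some such restriction is needed. All views in this model are snapshots of one growing graph, so ``keep the block published first'' would otherwise solve the problem. A block may, however, record everything that its creator saw.
\end{remark}

\begin{remark}
A protocol may leave its ledger empty until some confirmation test is passed. A lower bound on the time to consensus then bounds the probability that confirmation is either late or subsequently reversed.
\end{remark}

\subsection{Blockchains with Adversaries}

Each time step produces one block, which belongs to the adversary with probability $q$. The adversary chooses the contents of its blocks and when to publish them. It cannot alter honest delays, and it cannot send a block to selected nodes only.

In~\cite{DGS}, the adversary adds several blocks in one step so as to cover all of its options, and the analysis reduces to a race in which its chain gains one unit per adversarial step. We allow one block per step, as in proof of work, and take a supremum over strategies. The race is our benchmark.

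\subsection{Contributions of This Work}

We measure a protocol by the exponential decay rate, in the original time scale, of the worst-case tail of its time to consensus. Write $I^*$ for the supremum of this rate over all protocols.

\subsubsection{Results for Constant Delays}

Suppose that every delay equals $d$ steps. In Section~\ref{sec:const} we show that one adversarial block per $d+1$ steps is enough to keep any protocol from settling, with positive probability. For every $q<1/2$, we also obtain (Corollary~\ref{cor:const})
\[
\frac1{2d}\log\frac1{4q(1-q)}\le I^*\le\frac1d\log\frac{8d^2}{q}.
\]
If the delay lasts a fixed number of seconds, then $d$ is proportional to the block rate and the exponent per second is proportional to $dI^*$. Thus raising the block rate gains at most a logarithmic factor, whatever is done with the extra blocks.

\subsubsection{General Results}

For an arbitrary delay law we identify an \emph{effective delay} $D$, given explicitly in~\eqref{eq:D}, such that
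\begin{equation}\label{eq:window}
\frac{\log(1/q)-4\log(6D)}{D+3}\le I^*\le\frac{\log(1/q)+\log(8D^2)}{D}.
\end{equation}
The right side comes from an attack that works against every protocol. The left side is informative only for small $q$. It is achieved by a \emph{three-parent rule}, which depends on neither $q$ nor the delay law.

Now fix the delay law and let $q\to0$. To first order, $I^*$ is at most the exponent of the race in~\cite{DGS}. For unbounded delays the two agree. For example,
\[
I^*\sim\sqrt{2c\log(1/q)}\ \text{ if }\pr(\xi>i)=e^{-ci},
\qquad
I^*\sim\alpha\log\log(1/q)\ \text{ if }\pr(\xi>i)=i^{-\alpha+o(1)},
\]
where $\xi$ is the delay and $c,\alpha>0$. In the first example, the Nakamoto protocol has exponent at most $(1+o(1))\sqrt{c\log(1/q)}$ against an adversary who also chooses when to publish. So the race is too optimistic for the Nakamoto protocol, but it gives the correct first-order answer for the best protocol. For delays with a finite maximum $d$, our bounds leave a factor of $(d+3)/(d+1)$.

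\subsection{Related Literature}

The latency of the longest-chain protocol is well studied, both for bounded delays~\cite{Dembo,LGR,GR} and for random delays~\cite{SGH,DUA,DGS}. The lower bounds in those works are attacks on that one protocol. Our attack on the Nakamoto protocol is of the bait-and-switch type studied by Cao and Guo~\cite{CG} for adversarial bounded delays. Prism~\cite{Prism} uses a high block rate to confirm conflict-free transactions quickly. This does not contradict our bounds, which concern the order of the ledger.

The closest results for arbitrary protocols come from distributed computing. Our lower bounds adapt the chain-of-executions argument of Fischer and Lynch~\cite{FL} and Dolev and Strong~\cite{DS}. Melnyk and Wattenhofer~\cite{MW} prove the corresponding round bound for an append-only memory that models a block DAG. Chor, Merritt, and Shmoys~\cite{CMS} and Attiya and Censor~\cite{AC} bound from below the probability that a randomized protocol has not terminated. Lewis-Pye and Roughgarden~\cite{LR} rule out deterministic permissionless consensus. In these lower bounds the adversary chooses the faults or the message schedule. Here both are random, and the probability of the required delays enters the exponent at leading order. The new step is to move along the chain without paying for the delays a second time (Lemma~\ref{lem:hide}). We know of no earlier bound for arbitrary protocols with the sharp dependence on the delay law.

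The three-parent rule combines two classical ideas: successive committees that follow the majority of the previous committee, due to Bar-Noy and Dolev~\cite{BD}, and messages that must be justified by earlier messages, due to Bracha~\cite{Bracha}. Quorums of proof-of-work votes are used by Keller and B\"ohme~\cite{KB}.

\section{Stylized Model with Constant Delay}\label{sec:const}

\subsection{Model}

Fix $q\in(0,1)$, put $p:=1-q$, and fix an integer $d\ge1$. Let $(\omega_t)_{t\ge1}$ be i.i.d.\ $\mathrm{Ber}(p)$, and let $(\theta_t)_{t\ge1}$ be independent uniform random seeds. A protocol is a pair of measurable maps $(f,g)$. The public DAG $G_0$ consists of the root. At step $t\ge1$, the block labeled $t$ is created as follows.
\begin{itemize}
\item If $\omega_t=1$, the block is \emph{honest}. It \emph{reads} $G_{(t-d)_+}$, and its references and data are $f(G_{(t-d)_+},t,\theta_t)$. The references lie in the DAG that was read. The block is published at time $t$.
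\item If $\omega_t=0$, the block is \emph{adversarial}. Its data and its references to earlier blocks are chosen by the adversary.
\end{itemize}
At any step the adversary may publish any of its blocks, together with their ancestors. Its choices may be randomized and may depend on the whole past. We write $G_t$ for the DAG of blocks published by time $t$, with their labels and data.

The ledger at time $t$ is $g(G_t,t)$, a possibly empty sequence of non-root blocks of $G_t$. The time to consensus is
\[
\tau:=\inf\{t:\text{the first entry of }g(G_s,s)\text{ exists and is the same for all }s\ge t\}.
\]
Let $F_t$ be the event that the first entry at time $t$ does not exist, or is not the first entry at time $t+1$. Then $\{\tau>t\}=\bigcup_{u\ge t}F_u$.

\subsection{A Lower Bound on the Time to Consensus}

\begin{theorem}\label{thm:const}
With constant delay $d$, for every protocol and every $t\ge1$, some adversary achieves
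\[
\pr(F_t)\ge3^{-t}q^{2+t/(d+1)}.
\]
\end{theorem}

\begin{proof}
A \emph{schedule} $\sigma$ gives each $j\le t$ a publication time $\sigma_j\in\{j,\dots,t+1\}\cup\{\infty\}$. In the \emph{run} of $\sigma$, every block $j\le t$ is built by the honest rule and is published at time $\sigma_j$. Block $t+1$ is never published. Write $\pr_\sigma$ for the law of this run, and $\sigma[i\to s]$ for $\sigma$ with $\sigma_i$ replaced by $s$. For a label $b\le t$, let
\[
V_b(\sigma):=\pr_\sigma(\text{the first ledger entry at time $t$ has label }b).
\]
Clearly $V_b(\sigma)=0$ if $\sigma_b=\infty$. We make two observations, both by giving two runs the same seeds.

First, the runs of $\sigma[i\to t]$ and $\sigma[i\to t+1]$ have the same $G_0,\dots,G_{t-1}$, hence the same blocks and the same $G_{t+1}$. If their first entries at time $t$ differ, then $F_t$ occurs in one of them. Since publication after time $t$ does not affect $V_b$,
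\begin{equation}\label{eq:last}
|V_b(\sigma[i\to t])-V_b(\sigma[i\to\infty])|\le\pr_{\sigma[i\to t]}(F_t)+\pr_{\sigma[i\to t+1]}(F_t).
\end{equation}

Second, let $i\le s<t$. Moving $\sigma_i$ from $s$ to $s+1$ changes $G_s$, which is read only by block $j=s+d$. If $j>t$ or $\sigma_j=\infty$, no other public DAG changes, and so $V_b$ is unchanged. For $j\le t$, the triangle inequality therefore gives
\begin{equation}\label{eq:shift}
|V_b(\sigma[i\to s])-V_b(\sigma[i\to s+1])|
\le\sum_{s'\in\{s,s+1\}}|V_b(\sigma[i\to s'])-V_b(\sigma[i\to s'][j\to\infty])|.
\end{equation}

Let $\sigma^0_j=j$ for all $j$. Expand $V_b(\sigma^0)=V_b(\sigma^0)-V_b(\sigma^0[b\to\infty])$ by postponing block $b$ one step at a time, and apply \eqref{eq:last} and~\eqref{eq:shift}. Expand each term on the right of~\eqref{eq:shift} in the same way, and continue. Summing over $b$ and adding the probability of an empty ledger, we get
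\begin{equation}\label{eq:chains}
1\le\pr_{\sigma^0}(F_t)+\sum\pr_\sigma(F_t).
\end{equation}
The sum is over all sequences $i_1<\dots<i_m\le t$ with $m\ge1$ and gaps at least $d$, and all choices
\[
\sigma_{i_a}\in\{i_{a+1}-d,\ i_{a+1}-d+1\}\quad(a<m),\qquad\sigma_{i_m}\in\{t,t+1\},
\]
with every other block on time. The right side of~\eqref{eq:chains} has at most $3^t$ terms, so one of them is at least $3^{-t}$.

It remains to realize that schedule with few adversarial steps. For $\sigma^0$ take $C=\emptyset$. Otherwise define $C\subseteq\{i_1,\dots,i_m\}$ from the top down: include $i_m$, and omit $i_a$ exactly when $i_{a+1}=i_a+d$ and $i_{a+1}\in C$. Consecutive elements of $C$ differ by at least $\min(d+1,2d)=d+1$, so $|C|\le1+t/(d+1)$.

Suppose that all steps in $C\cup\{t+1\}$ are adversarial. This has probability $q^{|C|+1}$ and is independent of the seeds. The adversary follows $\sigma$ on $C$, withholds block $t+1$, and behaves honestly elsewhere. The only discrepancy with $\sigma$ is that an omitted block $i_a$ may have $\sigma_{i_a}=i_a+1$, whereas it is really published at time $i_a$. The only reader of $G_{i_a}$ is then $i_{a+1}\in C$, and the adversary builds that block from $G_{i_a}$ with block $i_a$ deleted. Thus all blocks up to $t$, as well as $G_t$ and $G_{t+1}$, are as in the run of $\sigma$.
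\end{proof}

\section{General Model and Main Results}

\subsection{Random Delays and the Race}

Let $(\xi_t)_{t\ge1}$ be i.i.d.\ with values in $\{1,2,\dots\}$ and independent of $(\omega_t,\theta_t)$. Put $\pi(k):=\pr(\xi=k)$. We make no moment assumption. The model is that of Section~\ref{sec:const}, except that an honest block $t$ reads $G_{(t-\xi_t)_+}$. The \emph{exponent} of a protocol is
\[
I(f,g):=\liminf_{t\to\infty}-\frac1t\log\sup_{\text{adversaries}}\pr(\tau>t),
\qquad\text{and}\qquad I^*:=\sup_{(f,g)}I(f,g).
\]
The protocols in this supremum may depend on $q$ and $\pi$. Write $\Inak$ for the exponent of the Nakamoto protocol.

Up to the convention at time $0$, the race of~\cite{DGS} is given by $H_0=A_0=0$ and
\[
H_t=\max\bigl(H_{t-1},\ \omega_t(1+H_{(t-\xi_t)_+})\bigr),\qquad A_t=A_{t-1}+1-\omega_t.
\]
Let $\tau_C:=\inf\{t:H_s>A_s\ \forall s\ge t\}$ and $\Irace:=\liminf_t-t^{-1}\log\pr(\tau_C>t)$.

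Let $R$ be the time between increments of $H$ when there is no adversary~\cite{DG}; it is called $R_1$ in~\cite{DGS}. We need only its law,
\[
\pr(R\ge r)=\prod_{i=1}^{r}\pr(\xi\ge i),\qquad r\ge1.
\]
Put $L:=\log(1/q)$ and $\Lambda(r):=-\log\pr(R\ge r)\in[0,\infty]$. The \emph{effective delay} $D=D(q,\pi)$ is defined by
\begin{equation}\label{eq:D}
\frac LD=\min_{r\ge1}\frac{L+\Lambda(r)}r.
\end{equation}
The minimum is attained because $\Lambda(r)/r\to\infty$. Taking $r=1$ shows that $D\ge1$, and every minimizer satisfies $r\ge D$. If $\xi\equiv d$, then $D=d$. By definition,
\begin{equation}\label{eq:D2}
q\pr(R\ge r)\le q^{r/D}\qquad\text{for all }r\ge1.
\end{equation}

\subsection{The Three-Parent Rule}

The root has \emph{level} $0$. A block that references only the root has level $1$. A block that references exactly three blocks, all of level $\ell\ge1$, has level $\ell+1$. All other blocks are ignored. Let $\ell(G)$ be the highest level at which $G$ has at least three blocks, or $0$ if there is none. The \emph{committee} of $G$ consists of its three oldest blocks of level $\ell(G)$. An honest block references the committee of the DAG that it reads, or the root if $\ell(G)=0$.

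Each block $x$ of level $\ell\ge1$ has a \emph{history} $c(x)$, a sequence of $\ell$ blocks ending in $x$. Among three blocks of one level, take a pair whose histories have the longest common prefix, breaking ties by labels. The older block of this pair is the \emph{leader} of the three. For $\ell\ge2$, the history $c(x)$ is the history of the leader of the parents of $x$, followed by $x$. The ledger of $G$ is the history of the leader of its committee, and is empty if $\ell(G)=0$.

Thus the ledger at time $t$ has length $\ell_t:=\ell(G_t)$. Let $\tau^{(s)}$ be the time from which its first $\ell_s+1$ entries exist and never change, so that $\tau^{(0)}=\tau$. Write $I_3$ for the exponent of this protocol.

\subsection{Main Results}

\begin{theorem}\label{thm:lower}
For every $q\in(0,1)$, every delay law, every protocol, and all integers $r,n\ge1$,
\[
\sup_{\text{adversaries}}\pr(\tau>nr)\ge q\left(\frac{q\pr(R\ge r)}{8r^2}\right)^{n}.
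\]
In particular, $I^*\le\bigl(L+\log(8D^2)\bigr)/D$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that $\gamma:=\bigl((6D)^4q\bigr)^{1/(D+3)}<1$. Under the three-parent rule, for every adversary and all integers $s,t\ge0$,
\[
\pr(\tau^{(s)}>s+t)\le\frac{\gamma^t}{q^4(1-\gamma)}.
\]
Moreover, the number of honest blocks in the ledger almost surely grows linearly in time.
\end{theorem}

Together these give~\eqref{eq:window}. The bound in Theorem~\ref{thm:upper} is uniform in $s$, so it covers an adversary who prepares its attack in advance.

\begin{theorem}\label{thm:sharp}
Fix the delay law and let $q\to0$.
\begin{enumerate}
\item[(a)] If $\xi$ is unbounded, then $I_3\sim I^*\sim\Irace\sim L/D$.
\item[(b)] If the largest possible value of $\xi$ is $d<\infty$, then $\Irace\sim L/(d+1)$ and
\[
(1-o(1))\frac L{d+3}\le I_3\le I^*\le(1+o(1))\frac L{d+1}.
\]
\end{enumerate}
In both cases, $\limsup_{q\to0}I^*/\Irace\le1$.
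\end{theorem}

\begin{proposition}\label{prop:nak}
If $\pr(\xi>i)=e^{-ci}$ for a fixed $c>0$, then $\limsup_{q\to0}\Inak/I^*\le1/\sqrt2$.
\end{proposition}

\begin{corollary}\label{cor:const}
If $\xi\equiv d$ and $q<1/2$, then $\frac1{2d}\log\frac1{4pq}\le I^*\le\frac1d\log\frac{8d^2}q$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:lower} with $D=d$. For the lower bound, we use the standard zero-delay argument (see~\cite{Dembo}). Run the Nakamoto protocol on the blocks whose labels are multiples of $d$, and ignore the rest. The honest ones among them have increasing heights. Let $Y$ be their number at time $u$, out of $k=\lfloor u/d\rfloor$ blocks in all.

On $F_u$, either $Y=0$ or $G_{u+1}$ contains two paths of length at least $Y$ that meet only at the root. At each height at most one of the two has an honest block. At most one adversarial block is created at time $u+1$, so $k-Y\ge Y-1$. By the Chernoff bound, $\pr(F_u)\le\sqrt{p/q}\,(4pq)^{k/2}$. Now sum over $u\ge t$.
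\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Hiding a Block}

With random delays, many blocks may read the same snapshot. Hiding all of them at once, as~\eqref{eq:shift} would require, costs one factor of $q$ for each. We instead move the readers to other snapshots one at a time, so that only one of them is adversarial at any stage.

Assume that $\pr(R\ge r)>0$, as otherwise there is nothing to prove. Put
\[
t:=nr,\qquad x:=8r^2/q,\qquad\eps:=\sup_{\text{adversaries}}\pr(F_t).
\]

\subsection{Scripts and Their Weights}

A \emph{script} $S$ consists of a schedule $\sigma$, delay laws $\nu_1,\dots,\nu_t$, and a set $C\subseteq\{1,\dots,t\}$ such that $\sigma_j=j$ for $j\notin C$. Its run is as in Section~\ref{sec:const}, except that block $j$ uses an independent delay with law $\nu_j$. Define $\pr_S$, $V_b(S)$, and $S[i\to s]$ as before. The number $V_b(S)$ is affine in each $\nu_j$ and does not depend on $C$. Inequality~\eqref{eq:last} holds for scripts, by giving the two runs the same delays as well as the same seeds. The \emph{weight} of $S$ is
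\[
w(S):=q^{-|C|-1}\prod_{j\notin C}\ \sup_k\frac{\nu_j(k)}{\pi(k)},
\]
with $0/0:=0$. It does not depend on $\sigma$, nor on $\nu_j$ for $j\in C$.

\begin{lemma}\label{lem:weight}
For every script of finite weight, $\pr_S(F_t)\le\eps\,w(S)$.
\end{lemma}

\begin{proof}
Consider the following adversary. At an adversarial step $j\in C$, it draws a delay from $\nu_j$, builds the block by the honest rule, and publishes it at time $\sigma_j$. At any other adversarial step $j\le t$, it imitates an honest node, with a delay drawn from $\pi$. It withholds block $t+1$.

With probability $q^{|C|+1}$, all steps in $C\cup\{t+1\}$ are adversarial. Given this event, the process up to time $t+1$ is the run of $S$ with $\nu_j$ replaced by $\pi$ for $j\notin C$. The density of the delays of $S$ with respect to these delays is at most the product in $w(S)$.
\end{proof}

Divide $\{1,\dots,t\}$ into $n$ consecutive \emph{layers} of length $r$. Step $j$ lies in layer $\lambda(j):=\lceil j/r\rceil$, at position $\rho_j:=j-(\lambda(j)-1)r$. Let $\mu_j$ be the law of $\xi$ conditioned on $\xi\ge\rho_j$. A block with this delay law reads a snapshot from before its own layer. Note that
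\begin{equation}\label{eq:base}
\sup_k\frac{\mu_j(k)}{\pi(k)}=\frac1{\pr(\xi\ge\rho_j)},\qquad\prod_{j=1}^t\pr(\xi\ge\rho_j)=\pr(R\ge r)^n.
\end{equation}
A script is \emph{standard after $i$} if $j\notin C$ and $\nu_j=\mu_j$ for all $j>i$.

\subsection{The Effect of One Block}

\begin{lemma}\label{lem:hide}
Let $S$ be a script of finite weight that is standard after $i$, with $i\in C$. Then, for every $b$,
\[
|V_b(S[i\to i])-V_b(S[i\to\infty])|\le2\eps\,w(S)\,x^{n-\lambda(i)}.
\]
\end{lemma}

\begin{proof}
We use downward induction on $i$. By~\eqref{eq:last} and Lemma~\ref{lem:weight},
\begin{equation}\label{eq:last2}
|V_b(S[i\to t])-V_b(S[i\to\infty])|\le2\eps\,w(S).
\end{equation}
This settles the case $i=t$. Now fix $s$ with $i\le s<t$. For any script $S'$ whose set $C$ contains $i$, put
\[
\Delta(S'):=V_b(S'[i\to s])-V_b(S'[i\to s+1]).
\]
If no published block reads $G_s$, the two coupled runs have the same public DAG at every time other than $s$. Hence
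\begin{equation}\label{eq:zero}
\Delta(S')=0\quad\text{if every $j>s$ has $\nu_j(j-s)=0$ or $\sigma_j=\infty$ in }S'.
\end{equation}

\emph{Step 1: Removing the readers of $G_s$.}
For $s<j\le t$, let $a_j:=\mu_j(j-s)$ be the probability that block $j$ reads $G_s$. If every $a_j$ vanishes, then $\Delta(S)=0$. Otherwise let $m$ be the largest $j$ with $a_j>0$. Since $\pi(m-s)>0$, we have $a_j<1$ for $s<j<m$. For these $j$, let $\mu_j'$ be $\mu_j$ conditioned not to equal $j-s$, so that
\[
\mu_j=a_j\delta_{j-s}+(1-a_j)\mu_j'.
\]
For $s<j\le m$, define the following scripts.
\begin{itemize}
\item $S_j$ is $S$ with $\nu_k=\mu_k'$ for $s<k<j$. In particular, $S_{s+1}=S$.
\item $S_j^\nu$ is $S_j$ with $j$ added to $C$ and with $\nu_j=\nu$. Its weight $w_j$ does not depend on $\nu$.
\item $S_j^\infty$ is $S_j^\nu[j\to\infty]$. The value $\Delta(S_j^\infty)$ does not depend on $\nu$.
\end{itemize}
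Both $S_j^\nu[i\to s]$ and $S_j^\nu[i\to s+1]$ have finite weight and are standard after $j$. Applying the induction hypothesis to each gives, for every $\nu$,
\begin{equation}\label{eq:ind}
|\Delta(S_j^\nu)-\Delta(S_j^\infty)|\le4\eps\,w_j\,x^{n-\lambda(j)}.
\end{equation}
Because $\Delta$ is affine in $\nu_j$,
\[
\Delta(S_j)-\Delta(S_{j+1})=a_j\Bigl(\Delta\bigl(S_j^{\delta_{j-s}}\bigr)-\Delta\bigl(S_j^{\mu_j'}\bigr)\Bigr),\qquad s<j<m.
\]
In $S_m$ only block $m$ can read $G_s$. So~\eqref{eq:zero} gives $\Delta(S_m)=a_m\Delta(S_m^{\delta_{m-s}})$ and $\Delta(S_m^\infty)=0$. Summing and using~\eqref{eq:ind},
\begin{equation}\label{eq:step1}
|\Delta(S)|\le8\eps\sum_{j=s+1}^m a_jw_j\,x^{n-\lambda(j)}.
\end{equation}

\emph{Step 2: The weights telescope.}
We have $a_k=\pi(k-s)/\pr(\xi\ge\rho_k)$ if $k-s\ge\rho_k$, and $a_k=0$ otherwise. In either case $a_k\le\pi(k-s)/\pr(\xi\ge k-s)$ for $s<k\le m$. Therefore, for $s<j\le m$,
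\[
\prod_{s<k<j}(1-a_k)\ge\prod_{s<k<j}\frac{\pr(\xi\ge k-s+1)}{\pr(\xi\ge k-s)}=\pr(\xi\ge j-s).
\]
Replacing $\mu_k$ by $\mu_k'$ multiplies the weight by at most $1/(1-a_k)$. By~\eqref{eq:base}, adding $j$ to $C$ multiplies it by $\pr(\xi\ge\rho_j)/q$. It follows that
\begin{equation}\label{eq:step2}
a_jw_j\le\frac{w(S)}q\cdot\frac{\pi(j-s)}{\pr(\xi\ge j-s)}\le\frac{w(S)}q.
\end{equation}

\emph{Step 3: Summing over $s$.}
A pair $(s,j)$ contributes to~\eqref{eq:step1} only if $i\le s\le(\lambda(j)-1)r$. In particular, $\lambda(j)=\lambda(i)+k$ for some $k\ge1$. For each $k$ there are $r$ choices of $j$ and at most $kr$ choices of $s$. Put $N:=n-\lambda(i)$. By \eqref{eq:last2}, \eqref{eq:step1}, and~\eqref{eq:step2},
\[
|V_b(S[i\to i])-V_b(S[i\to\infty])|\le2\eps\,w(S)\Bigl(1+\frac{4r^2}q\sum_{k=1}^Nk\,x^{N-k}\Bigr).
\]
The bracket equals $1$ if $N=0$. If $N\ge1$, then since $4r^2/q=x/2$ and $x\ge8$, it is at most
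\[
x^N\Bigl(\frac1x+\frac{x^2}{2(x-1)^2}\Bigr)\le x^N\Bigl(\frac18+\frac{32}{49}\Bigr)<x^N.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

Let $S^0$ be the script with $C=\emptyset$ and $\nu_j=\mu_j$ for all $j$. By~\eqref{eq:base}, its weight is $w^0=q^{-1}\pr(R\ge r)^{-n}$. Adding $b$ to $C$ gives a script of weight at most $w^0/q$. A block that is never published cannot be in the ledger, so Lemma~\ref{lem:hide} with $i=b$ yields
\[
V_b(S^0)\le\frac{2\eps w^0}q\,x^{n-\lambda(b)}.
\]
By Lemma~\ref{lem:weight}, the ledger in the run of $S^0$ is empty at time $t$ with probability at most $\eps w^0$. Since $x-1\ge7r^2/q$,
\[
1\le\eps w^0+\sum_{b=1}^tV_b(S^0)\le\eps w^0\Bigl(1+\frac{2r}q\cdot\frac{x^n}{x-1}\Bigr)\le\eps w^0\Bigl(1+\frac27x^n\Bigr)\le\eps w^0x^n.
\]
As $F_t\subseteq\{\tau>t\}$, this is the first claim.

Taking a minimizer $r$ in~\eqref{eq:D} and letting $n\to\infty$ gives $I^*\le L/D+\log(8r^2)/r$. The second claim follows because $r\ge D\ge1$ and $y\mapsto\log(8y^2)/y$ is decreasing on $[1,\infty)$.\qed

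\section{Proof of Theorem~\ref{thm:upper}: The Three-Parent Rule}

\subsection{The Cost of Postponing Consensus}

We first show that the adversary must spend, on average, one block per level.

\begin{lemma}\label{lem:cost}
Let $h\ge1$. Suppose that the $h$-th ledger entry at time $u$ does not exist, or differs from the one at time $u+1$. Then $G_{u+1}$ contains at least $\ell_u-h$ adversarial blocks of level at least $h$.
\end{lemma}

\begin{proof}
We may assume that $\ell_u\ge h$. The \emph{color} of a block of level at least $h$ is the $h$-th entry of its history. Two blocks have the same color exactly when their histories have a common prefix of length at least $h$.

If two of three blocks of one level have color $v$, then so does the leader. Indeed, the pair with the longest common prefix has a single color, and any two pairs out of three blocks share a member.

Let $n_\ell$ be the number of adversarial blocks of level $\ell$ in $G_{u+1}$. We claim that
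\begin{equation}\label{eq:two}
h\le\ell<\ell_u\ \text{ and }\ n_\ell=0\quad\Longrightarrow\quad n_{\ell+1}\ge2.
\end{equation}
If $n_\ell=0$, the blocks of level $\ell$ in $G_{u+1}$ were published in the order of their labels. So all $G_s$ with $s\le u+1$ and $\ell_s=\ell$ have the same committee. All honest blocks of level $\ell+1$ in $G_{u+1}$ reference that committee, and hence have a common color $v$.

Suppose that $n_{\ell+1}\le1$. Then any three blocks of level $\ell+1$ in $G_{u+1}$ include two of color $v$, so their leader has color $v$. By induction on the level, every block of $G_{u+1}$ above level $\ell+1$ has color $v$. Since $\ell_{u+1}\ge\ell_u\ge\ell+1$, the $h$-th entry is $v$ at both times $u$ and $u+1$. This contradiction proves~\eqref{eq:two}.

Pair each zero among $n_h,\dots,n_{\ell_u-1}$ with its successor. These pairs are disjoint, and each has sum at least $2$. Every unpaired term of $n_h,\dots,n_{\ell_u}$, except possibly the last, is at least $1$. The total is therefore at least $\ell_u-h$.
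\end{proof}

\subsection{Renewal Structure}

Fix a time $j\ge0$. Let $T_0=j$, and let $T_{n+1}$ be the third step $v>T_n$ with $\omega_v=1$ and $v-\xi_v\ge T_n$. For $u\ge j$, put $N_{j,u}:=\max\{n:T_n\le u\}$. These quantities do not depend on the adversary's strategy.

The three honest blocks that define $T_{n+1}$ have level at least $\ell_{T_n}+1$. Either all three have exactly that level, or one of them has three ancestors of that level. So $\ell_{T_{n+1}}\ge\ell_{T_n}+1$. Also $H_{T_{n+1}}\ge H_{T_n}+1$, by the recursion for $H$. Hence
\begin{equation}\label{eq:growth}
\ell_u-\ell_j\ge N_{j,u},\qquad H_u\ge N_{0,u}.
\end{equation}
The pairs $(T_{n+1}-T_n,\ A_{T_{n+1}}-A_{T_n})$ are i.i.d. Let $(U,J)$ have their common law.

\begin{lemma}\label{lem:renewal}
If $\gamma<1$, then $\E U<\infty$, $\E J<1$, and for all $j,t\ge0$,
\[
\pr\bigl(A_u-A_j\ge N_{j,u}-3\text{ for some }u\ge j+t\bigr)\le q^{-4}\gamma^t.
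\]
\end{lemma}

\begin{proof}
Put
\[
\delta:=\frac2{D+3},\qquad a:=\Bigl(\frac{\delta^4}q\Bigr)^{1/(D+3)},\qquad y:=\frac a{1+2\delta},\qquad z:=\frac\delta{aq}.
\]
Since $(1+2\delta)^{D+3}\le e^4$ and $e/\delta\le6D$, we have $y\ge1/\gamma>1$. Thus $1<a\le q^{-1/D}$. From $1<a\le a^{D+3}=\delta^4/q$ we also get $1<\delta^{-3}\le z\le1/q$.

We claim that, for every $m\ge0$,
\begin{equation}\label{eq:prod}
\prod_{i=1}^m\max\bigl(1,\,a\pr(\xi>i)\bigr)\le a^{D-1}.
\end{equation}
As $\pr(\xi>i)$ is non-increasing, the product equals $a^{r-1}\pr(R\ge r)$ for some $r\ge1$. Write $a=q^{-\beta/D}$ with $\beta\in(0,1]$. By~\eqref{eq:D2}, $\pr(R\ge r)\le\pr(R\ge r)^\beta\le a^{D-r}$, and~\eqref{eq:prod} follows.

On $\{U=m+3\}$, there are $\binom{m+2}2$ possible positions for the first two qualifying steps. A non-qualifying step at position $i$ contributes the factor $qz+p\pr(\xi>i)$ to $\E[z^J;U=m+3]$, and this factor is non-increasing in $i$. A qualifying step contributes at most $1$. Therefore
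\[
\E[z^J;\,U=m+3]\le\binom{m+2}2\prod_{i=1}^m\bigl(qz+\pr(\xi>i)\bigr).
\]
Next,
\[
y\bigl(qz+\pr(\xi>i)\bigr)=\frac{\delta+a\pr(\xi>i)}{1+2\delta}\le\frac{1+\delta}{1+2\delta}\max\bigl(1,\,a\pr(\xi>i)\bigr).
\]
Combining these two bounds with~\eqref{eq:prod},
\begin{equation}\label{eq:mgf}
\E\bigl[y^Uz^{J-1}\bigr]\le\frac{y^3a^{D-1}}z\sum_{m\ge0}\binom{m+2}2\Bigl(\frac{1+\delta}{1+2\delta}\Bigr)^m
=\frac{y^3a^{D-1}}z\Bigl(\frac{1+2\delta}\delta\Bigr)^3=\frac{qa^{D+3}}{\delta^4}=1.
\end{equation}
This gives $\E U<\infty$, and then $\E J<1$ by Jensen's inequality.

By~\eqref{eq:mgf}, $M_n:=y^{T_n-j}z^{A_{T_n}-A_j-n}$ is a nonnegative supermartingale with $M_0=1$. If the event in the lemma occurs at time $u$, then $n=N_{j,u}+1$ satisfies $T_n>j+t$ and $A_{T_n}-A_j\ge n-4$. So $M_n\ge y^tz^{-4}$. By the maximal inequality, this happens for some $n$ with probability at most $z^4y^{-t}\le q^{-4}\gamma^t$.
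\end{proof}

\subsection{Completing the Proof}

Let $h:=\ell_s+1$ and suppose that $\tau^{(s)}>s+t$. The $h$-th ledger entry determines the earlier ones, so the hypothesis of Lemma~\ref{lem:cost} holds at some time $u\ge s+t$. We claim that
\begin{equation}\label{eq:start}
A_{u+1}-A_j\ge\ell_u-\ell_j-2\qquad\text{for some }0\le j\le s.
\end{equation}

\textbf{Case 1:} No adversarial block of level at least $h$ has been created by time $s$. Then Lemma~\ref{lem:cost} gives~\eqref{eq:start} with $j=s$.

\textbf{Case 2:} Otherwise, let $v\le s$ be the first such block. Follow references from $v$ until reaching an honest block or the root. Let $j$ be its label (zero for the root) and $k$ its level. Then $k\le\ell_j+1$. The path contains at least $h-1-k$ adversarial blocks of level below $h$, all created in $(j,s]$. The blocks counted in Lemma~\ref{lem:cost} were also created after $j$, since $j<v$. Hence
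\[
A_{u+1}-A_j\ge(h-1-k)+(\ell_u-h)\ge\ell_u-\ell_j-2.
\]

By \eqref{eq:growth} and~\eqref{eq:start}, we have $A_u-A_j\ge N_{j,u}-3$ for some $j\le s$ and some $u\ge s+t$. Lemma~\ref{lem:renewal} and the union bound give
\[
\pr(\tau^{(s)}>s+t)\le\sum_{j=0}^sq^{-4}\gamma^{s+t-j}\le\frac{\gamma^t}{q^4(1-\gamma)}.
\]
Finally, the ledger at time $u$ contains at least $N_{0,u}-A_u$ honest blocks. By the strong law of large numbers, $(N_{0,u}-A_u)/u\to(1-\E J)/\E U>0$.\qed

\section{Proof of Theorem~\ref{thm:sharp}: Comparison with the Race}

Since $\Lambda(r)/r\to\infty$, the minimum in~\eqref{eq:D} tends to infinity with $L$. Thus $D=o(L)$. In particular, $\gamma<1$ for small $q$, and
\begin{equation}\label{eq:I3}
I_3\ge\log(1/\gamma)\sim\frac L{D+3}.
\end{equation}

\subsection{Unbounded Delays}

Every $\Lambda(r)$ is finite, so~\eqref{eq:D} gives $\liminf_{q\to0}D\ge r$ for every $r$. Hence $D\to\infty$. Theorem~\ref{thm:lower} and~\eqref{eq:I3} now show that $I_3\sim I^*\sim L/D$.

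If $\tau_C>t$, then $A_u\ge H_u\ge N_{0,u}$ for some $u\ge t$. So Lemma~\ref{lem:renewal} gives $\Irace\ge\log(1/\gamma)$.

Conversely, divide $\{1,\dots,nr\}$ into layers as before. Suppose that $\xi_j\ge\rho_j$ for all $j\le nr$ and that the first step of each layer is adversarial. This has probability $(q\pr(R\ge r))^n$. On this event $H$ increases by at most one per layer, so $H_{nr}\le n\le A_{nr}$ and $\tau_C>nr$. Optimizing over $r$ gives $\Irace\le L/D$. This proves~(a).

\subsection{Bounded Delays}

Now $\Lambda(r)$ is finite exactly when $r\le d$, so $D\to d$, and~\eqref{eq:I3} gives the lower bound on $I_3$. With probability $\pi(d)^{t+1}$, the first $t+1$ delays all equal $d$. Applying Theorem~\ref{thm:const} on this event gives
\[
I^*\le\frac L{d+1}+\log\frac3{\pi(d)}.
\]

In the race, any $d$ successive honest steps raise $H$ by at least one, because the last of them reads a time no earlier than the preceding honest step. So $H_u\ge\lfloor(u-A_u)/d\rfloor$. Thus $A_u\ge H_u$ forces $A_u\ge u/(d+1)-1$, which has probability at most $2^uq^{u/(d+1)-1}$. Summing over $u\ge t$ gives $\Irace\ge L/(d+1)-\log2$.

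Conversely, suppose that up to time $n(d+1)$ all delays equal $d$ and all multiples of $d+1$ are adversarial. Then $H_{n(d+1)}\le n\le A_{n(d+1)}$. Hence $\Irace\le L/(d+1)-\log\pi(d)$. This proves~(b).\qed

\subsection{Further Comments}

We first verify the two examples from the introduction. If $\pr(\xi>i)=e^{-ci}$, then $\Lambda(r)=cr(r-1)/2$, and so
\[
\frac LD=\min_{r\ge1}\Bigl(\frac Lr+\frac{c(r-1)}2\Bigr)\sim\sqrt{2cL}.
\]
If $\pr(\xi>i)=i^{-\alpha+o(1)}$, then $\Lambda(r)/r\sim\alpha\log r$. Taking $r=\lceil L\rceil$ gives $L/D\le(\alpha+o(1))\log L$. For the reverse bound, note that either $L/r\ge\log^2L$ or $\log r\ge(1-o(1))\log L$.

It remains to see why the Nakamoto protocol falls short. It has no analogue of~\eqref{eq:two}: one adversarial block can keep a fork alive for two heights, because an honest node supplies the second block.

\begin{proof}[Proof of Proposition~\ref{prop:nak}]
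Fix $r\ge3$. Call a public tree \emph{split} if its oldest block $x$ of maximal height lies in the subtree of block $1$, while another block $y$ of that height lies in the subtree of block $2$, and blocks $1$ and $2$ are both children of the root.

The adversary imitates an honest node, drawing its own delay from $\pi$, except at the steps $u=3+k(2r+1)$ with $k\ge0$. If block $2$ has delay at least $2$, then $G_2$ is split. Suppose that $G_{u-1}$ is split at height $h$, and consider the following events.
\begin{enumerate}
\item Step $u$ is adversarial. The adversary creates a child $y'$ of $y$ and publishes it at time $u+2$.
\item Step $u+1$ has delay $1$, and so creates a child $x'$ of $x$.
\item For $1\le i<r$, step $u+1+i$ has delay greater than $i$. These blocks have height at most $h+1$. Thus the preferred block is $x'$ in $G_{u+1}$, and it is the older block $y'$ in $G_{u+2},\dots,G_{u+r}$.
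\item Step $u+r+1$ has delay $r$, and so extends $x'$. Step $u+r+2$ has delay $2$, and so extends $y'$.
\item For $2\le i<r$, step $u+r+1+i$ has delay greater than $i$. These blocks have height at most $h+2$.
\end{enumerate}
If all of these occur, the first ledger entry changes at time $u+2$, and $G_{u+2r}$ is split at height $h+2$. Their joint probability, given the past, is at least
\[
q\,\pi(1)\pi(2)\pi(r)\pr(R\ge r)^2=q(1-e^{-c})^3e^{-cr^2}.
\]
Iterating gives
\[
\Inak\le\frac{L+cr^2-3\log(1-e^{-c})}{2r+1}.
\]
With $r=\lceil\sqrt{L/c}\,\rceil$, the right side is $(1+o(1))\sqrt{cL}$. By Theorem~\ref{thm:sharp}, $I^*\sim\sqrt{2cL}$.
\end{proof}

\section{Future Work}

Our lower bound on the tail holds for all $q$, but we have shown it to be sharp to first order only as $q\to0$. Three questions remain.
\begin{enumerate}
\item What is the order of $I^*$ when $q$ is fixed and the delays grow?
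\item For delays with maximum $d\ge2$, can any protocol attain the exponent $(1-o(1))L/(d+1)$?
\item What is the optimal exponent when each pair of nodes has its own delay?
\end{enumerate}

For constant delays, the first question is whether the factor $\log d$ in Corollary~\ref{cor:const} can be removed. The gap in the second arises because the three-parent rule waits for two extra blocks at each level. In the third setting, honest nodes may receive honest blocks in different orders, so the proof of~\eqref{eq:two} no longer applies.

\end{document}
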